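# A note on Linear Bottleneck Networks and the Degree of their Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a random initialization, a linear network of width $m$ with $B-1$ bottlenecks is within $O(m^{-1/2})$ of a degree $B$ polynomial of its weights. We determine how far this degree can be lowered if the polynomial model has parameters of its own and only needs to reproduce the network's outputs under gradient flow. The least possible degree is $\min(B,3)$. With two or more bottlenecks, every quadratic model makes a constant error, whatever its dimension and coefficients. With any number of bottlenecks, a cubic model attains error $O(m^{-1/2})$. For $B\ge4$, derivatives of size $(\log\log m)^{\Theta(1)}$ are necessary and sufficient for such a cubic model, and bounded derivatives require the full degree $B$.

## 1 Introduction

Training a sufficiently wide neural network is equivalent to training a model that is linear in its parameters [1, 2]. Narrow hidden layers destroy this equivalence. Zhu, Pandit and Belkin [3] found its replacement for linear activations: a bottleneck neural network (BNN) with $B-1$ narrow layers approaches a multilinear function of degree $B$.

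They also showed that the $B$-th derivative does not vanish, so no lower Taylor polynomial will do. That obstruction depends on the coordinates. A model with different parameters might have lower degree and still make the same predictions throughout training. This leads to the question:

> *What is the least degree of a polynomial model that trains like a bottleneck network?*

We show that the answer is $\min(B,3)$. The first two bottlenecks each raise the degree by one. Further bottlenecks do not, provided the coefficients may grow very slowly with the accuracy.

For the lower bound, we find a reciprocity law obeyed by every quadratic model and show that it survives all limits of such models. A network with two bottlenecks violates it. For the upper bound, we immerse the parameter space isometrically by Fourier modes and construct cubic polynomials whose gradients are tangent to the image.

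### 1.1 Main contributions

1. Theorem 1 shows that for $B\ge3$, every quadratic model stays a constant distance from the BNN. Two training examples suffice to detect the difference. See Section 3.
2. Theorem 2 constructs, for every $B$, a cubic model with error $O(m^{-1/2})$, $(\log m)^{O(1)}$ parameters and derivatives of size $(\log\log m)^{O(1)}$. See Section 4.
3. Theorem 3 shows that every model of degree below $B$ with this accuracy has derivatives of size $(\log\log m)^{\Omega(1)}$. See Section 4.

**Cubic models are universal.** The construction is not tied to linear activations. Any smooth model with bounded training trajectories can be imitated to any accuracy by a cubic model (Corollary 1). By Theorem 1, three is the smallest degree with this property.

### 1.2 Background and related works

The tangent kernel of a BNN changes during training [2], which rules out linear models. Littwin et al. [4] showed that a wide linear network with one bottleneck trains like a narrow two-layer network. Our Lemma 1 is a quantitative version of that reduction for any $B$.

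Quadratic models [5], higher Taylor models [6] and the neural tangent hierarchy [7] describe training beyond the linear regime. Ziyin et al. [8] compare different quadratic models through their dynamics under identical data sampling, a notion close to ours. We know of no earlier lower bound against all quadratic models, and no earlier reduction to a fixed degree.

Polynomial differential equations can be made quadratic by adding variables [9]. Torres de Lizaur [10] does this for trigonometric vector fields using Fourier coordinates, an idea we borrow. The resulting fields need not be gradients, whereas we need the gradient of the very function that the model outputs. Isometric embeddings have been used to realize prescribed dynamics with smooth potentials [11] and smooth reparametrizations [12], without control of the degree.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the spectral norm of a tensor. For $k\in\mathbb Z^p$, $|k|$ is the $\ell^1$ norm. Fix a horizon $T>0$ and data $(x_i,y_i)_{i\in[n]}$, with $x_1,x_2$ linearly independent.

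**Definition 1 (Model and training).** A *model* is a $C^2$ map $Q:\mathbb R^N\to\mathbb R^n$ together with an initial point $w_0$. Its prediction on $x_i$ is $Q_i$. A *schedule* is a step function $u:[0,T]\to[0,1]^n$. Training with schedule $u$ is the flow
$$\dot w=-\sum_{i=1}^n u_i(t)\,(Q_i(w)-y_i)\,\nabla Q_i(w),\qquad w(0)=w_0. \tag{1}$$

On each step, (1) is the gradient flow of a nonnegative loss, so the solution exists on $[0,T]$. Schedules cover full-batch and minibatch training. An input with $u_i\equiv0$ is a test point.

**Definition 2 (Training distance).** If models $Q,Q'$ have trajectories $w,w'$ under the same schedule, set
$$\operatorname{dist}(Q,Q')=\sup_u\ \sup_{t\le T}\ \max_i\,|Q_i(w(t))-Q'_i(w'(t))|.$$
The two models may have different numbers of parameters. The distance satisfies the triangle inequality.

**Definition 3 (Polynomial model).** A model has degree at most $k$ if every $Q_i$ is a polynomial of degree at most $k$. Its *derivative bound* is
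$$\Lambda(Q)=\max\Big\{2,\ \max_{i,\ 0\le j\le k}\|D^jQ_i(w_0)\|_{\rm op}\Big\}.$$

### 2.1 Bottleneck Networks

We use the architecture of [3], with scalar output.

**Definition 4 (BNN).** Fix depths $L_1,\dots,L_B\ge2$ and dimensions $d_0,\dots,d_B$ with $d_B=1$. The network is
$$g(\mathcal W;x)=M_B\cdots M_1x,\qquad M_b=\frac{W_b^{(L_b)}\cdots W_b^{(1)}}{\sqrt{m^{L_b-1}d_{b-1}}}\in\mathbb R^{d_b\times d_{b-1}}.$$
All hidden layers within a block have width $m$. The initial weights $\mathcal W_{\rm init}$ are i.i.d. $\mathcal N(0,1)$. We regard $g$ as a model with outputs $g(\mathcal W;x_i)$.

Fix $\delta\in(0,1)$. Constants $c,C>0$ may change from line to line. They depend on $\delta$, $T$, the data, the $L_b$ and the $d_b$, but never on $m$ or on a competing model $Q$.

Put $A_b=\sqrt{d_{b-1}/L_b}\,M_b$ and $\theta=\Theta(\mathcal W)=(A_1,\dots,A_B)\in\mathbb R^p$. Then $g=f\circ\Theta$, where
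$$f_i(\theta)=c_0\,A_B\cdots A_1x_i,\qquad c_0=\prod_b\sqrt{L_b/d_{b-1}}.$$
We regard $f$ as a model with initial point $\theta_0=\Theta(\mathcal W_{\rm init})$. It is homogeneous of degree $B$, so under every schedule
$$\tfrac{d}{dt}\|\theta\|^2=-2B\sum_iu_i(f_i-y_i)f_i\le\tfrac B2\sum_iy_i^2. \tag{2}$$

**Lemma 1 (Reduction to a narrow network).** *Given a nonzero polynomial on $\mathbb R^p$, there is a compact set $\mathcal K$ on which it has no zero, with the following property. For large $m$, with probability at least $1-\delta$,*
$$\theta_0\in\mathcal K\qquad\text{and}\qquad\operatorname{dist}(g,f)\le C/\sqrt m.$$

The proof is in Appendix A. In particular, degree $B$ suffices with $\Lambda=O(1)$.

## 3 Linear networks with at least two bottlenecks

With one bottleneck, $f$ is quadratic. In this section we show that a second bottleneck takes the network outside the closure of all quadratic models.

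**Theorem 1 (No transition to a quadratic model).** *Let $B\ge3$. For large $m$, with probability at least $1-\delta$, every model $Q$ of degree at most $2$ satisfies $\operatorname{dist}(Q,g)\ge c$.*

The model $Q$ may depend on the data and on $\mathcal W_{\rm init}$. Its dimension and derivative bound are unrestricted.

*Proof of Theorem 1.* The obstruction is the polynomial
$$\Omega=D^3f_1[\nabla f_1,\nabla f_1,\nabla f_2]-D^3f_2[\nabla f_1,\nabla f_1,\nabla f_1].$$
Its role is given by the following lemma.

**Lemma 2 (Reciprocity obstruction).** *Let $\mathcal K$ be a compact set on which $(f_1-y_1)(f_2-y_2)\Omega$ has no zero. There is $c>0$ such that $\operatorname{dist}(Q,f)\ge c$ for all $\theta_0\in\mathcal K$ and all models $Q$ of degree at most $2$.*

By Lemmas 1 and 2, it remains to show that $\Omega\not\equiv0$. We may take $c_0=1$, since $\Omega$ scales as $c_0^4$.

Consider the point $A_1=e_1a^\top$, $A_b=e_1e_1^\top$ for $b\ge2$. Let $(\xi,t)$ denote the displacement that adds $e_1\xi^\top$ to $A_1$ and $te_1e_1^\top$ to every other $A_b$. After this displacement, the $i$-th output is $\langle a+\xi,x_i\rangle(1+t)^{B-1}$. At the base point, $f_i=\langle a,x_i\rangle$ and $\nabla f_i$ is the displacement $(x_i,f_i)$. With $\kappa_B=(B-1)(B-2)$, we get
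$$\begin{aligned}
D^3f_1[\nabla f_1,\nabla f_1,\nabla f_2]&=\kappa_B\big((B-3)f_1^3f_2+2\|x_1\|^2f_1f_2+\langle x_1,x_2\rangle f_1^2\big),\\
D^3f_2[\nabla f_1,\nabla f_1,\nabla f_1]&=\kappa_B\big((B-3)f_1^3f_2+3\langle x_1,x_2\rangle f_1^2\big).
\end{aligned}$$
Hence
$$\Omega=2\kappa_B\,f_1\big(\|x_1\|^2f_2-\langle x_1,x_2\rangle f_1\big).$$
Since $x_1,x_2$ are independent, we can prescribe $f_1,f_2$ freely by choosing $a$. Thus $\Omega\not\equiv0$ when $B\ge3$. ∎

### 3.1 Proof of Lemma 2

Let $\phi^i_s$ and $\psi^i_s$ be the flows of $\nabla f_i$ and $\nabla Q_i$. Replacing $(f_i,Q_i,y_i)$ by its negative preserves training and changes at most the sign of $\Omega$. We may therefore assume $y_i>f_i(\theta_0)$ for $i=1,2$.

We only use schedules that train on example 1, then on example 2, then on example 1 again. Appendix B proves the following.

**Lemma 3 (Change of time).** *Let $\mathcal K$ be a compact set on which $y_i>f_i$ for $i=1,2$. There are $\tau,\varepsilon_0,C>0$ with the following property. If $\theta_0\in\mathcal K$ and a model $Q$ has $\operatorname{dist}(Q,f)\le\varepsilon\le\varepsilon_0$, then for all $i$ and all $s,\eta,t\in[0,\tau]$,*
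$$\big|Q_i(\psi^1_t\psi^2_\eta\psi^1_sw_0)-f_i(\phi^1_t\phi^2_\eta\phi^1_s\theta_0)\big|\le C\varepsilon. \tag{3}$$

Suppose Lemma 2 fails. By compactness, there are a fixed $\theta_0\in\mathcal K$ and a sequence of quadratic models satisfying (3) with $0<\varepsilon\to0$. Shrink $\tau$ so that $\phi^1_t\phi^2_\eta\phi^1_s\theta_0$ is analytic on $[-\tau,\tau]^3$ and $\Omega$ has no zero on its image. Define the response of $f$ to a short spell of training on example 2:
$$\mathcal R(s,t)=\partial_\eta f_1(\phi^1_t\phi^2_\eta\phi^1_s\theta_0)\big|_{\eta=0},\qquad \Gamma(s,z)=\mathcal R\Big(s,\frac{z-s}2\Big).$$

For a model $Q$ in the sequence, let $H_i$ be the constant Hessian of $Q_i$. Then $\psi^i_t$ is affine, with linear part $e^{tH_i}$. Set $\eta=\sqrt\varepsilon$ and
$$w(s)=\psi^1_sw_0,\qquad v(s)=\psi^2_\eta w(s)-w(s),\qquad \Gamma_Q(s,z)=\eta^{-1}\,v(s)^\top w'(z).$$
Here $w'(z)=e^{zH_1}\nabla Q_1(w_0)$ is entire in $z$. Let $I=(\tau/4,3\tau/4)$.

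**Step 1: bounds independent of $Q$.** By Cauchy–Schwarz,
$$\|\psi^i_tw-w\|^2\le t\,\big(Q_i(\psi^i_tw)-Q_i(w)\big).$$
Together with (3), this gives for $s\in[0,\tau]$
$$\|v(s)\|\le C\eta,\qquad \|e^{\tau H_1}v(s)\|=\|\psi^1_\tau\psi^2_\eta w(s)-\psi^1_\tau w(s)\|\le C. \tag{4}$$

On the real line, $\|w'\|^2$ is a nonnegative combination of exponentials, hence convex. Its integral over $[0,\tau]$ is $Q_1(w(\tau))-Q_1(w_0)\le C$, so it is bounded by $C$ on $I$. Since $H_1$ is symmetric, $\|w'(z)\|=\|w'(\operatorname{Re}z)\|$. Therefore
$$|\Gamma_Q(s,z)|\le C\qquad\text{for } s\in I,\ \operatorname{Re}z\in I. \tag{5}$$

**Step 2: $\Gamma_Q\to\Gamma$ on $I^2$.** Fix $s\in I$ and put $\chi(t)=\|e^{tH_1}v(s)\|^2$. Expanding the quadratic $Q_1$ around $w(s+t)$ gives the exact identity
$$Q_1(\psi^1_t\psi^2_\eta w(s))-Q_1(\psi^1_tw(s))=\eta\,\Gamma_Q(s,s+2t)+\tfrac14\chi'(t).$$
The function $\chi$ is log-convex, so (4) gives $\chi\le C\eta^{3/2}$ on $[0,\tau/4]$. By convexity, $\chi'(t)=O(\eta^{3/2})$ for each fixed $t\in(0,\tau/4)$.

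Divide the identity by $\eta$ and apply (3), noting that $\varepsilon/\eta\to0$. We obtain $\Gamma_Q(s,z)\to\Gamma(s,z)$ for $s<z<3\tau/4$. By (5) and Vitali's theorem, $\Gamma_Q(s,\cdot)$ converges to a holomorphic function on the strip $\operatorname{Re}z\in I$. Since $\Gamma(s,\cdot)$ is real analytic, the limit equals it on all of $I$.

**Step 3: reciprocity.** We have $v(s')-v(s)=(e^{\eta H_2}-\mathrm{Id})(w(s')-w(s))$, and this matrix is symmetric. Hence
$$\langle w(a')-w(a),\,v(s')-v(s)\rangle=\langle w(s')-w(s),\,v(a')-v(a)\rangle.$$
Take $a,a',s,s'\in I$, divide by $\eta$, and pass to the limit using (5):
$$\int_a^{a'}\big(\Gamma(s',z)-\Gamma(s,z)\big)\,dz=\int_s^{s'}\big(\Gamma(a',z)-\Gamma(a,z)\big)\,dz.$$
Differentiating in $a'$ and $s'$ shows that $\partial_s\Gamma$ is symmetric in its two arguments. So $(\partial_z-\partial_s)\partial_s\Gamma=0$ on the diagonal, that is,
$$\big(-\partial_s^2+\tfrac32\partial_s\partial_t-\tfrac12\partial_t^2\big)\mathcal R(s,0)=0,\qquad s\in I. \tag{6}$$

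**Step 4: the left side of (6) is $\Omega$.** Let $X_i$ denote differentiation along $\nabla f_i$. Then $\partial_s^j\partial_t^l\mathcal R(s,0)$ is $X_1^jX_2X_1^lf_1$, evaluated at $\phi^1_s\theta_0$. Write $\Omega=S_1-S_2$ for the two terms in its definition, and put
$$U=\langle(\nabla^2f_1)^2\nabla f_1,\nabla f_2\rangle,\qquad V=\langle\nabla^2f_1\nabla f_1,\nabla^2f_2\nabla f_1\rangle.$$
The product rule gives
$$\begin{aligned}
X_1^2X_2f_1&=S_1+S_2+U+3V,\\
X_1X_2X_1f_1&=2S_1+2U+2V,\\
X_2X_1^2f_1&=2S_1+4U.
\end{aligned}$$
The combination in (6) equals $S_1-S_2$. Thus $\Omega(\phi^1_s\theta_0)=0$, contradicting the choice of $\tau$. ∎

**Remark 1.** Lemma 2 uses nothing about $f$ beyond real analyticity.

**Remark 2.** For $B=2$, the function $F(s)=f_1(\phi^1_s\theta_0)$ satisfies $F''=4c_0^2\|x_1\|^2F$. The corresponding function of a degree one model is affine in $s$. Comparing second differences in (3), on a compact set where $f_1\ne0$, shows that degree one models make a constant error.

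## 4 Neural networks with any number of bottlenecks

One might expect each further bottleneck to rule out one more degree. In this section we show that the hierarchy stops at three, and we determine the cost of stopping there.

**Theorem 2 (Transition to a cubic model).** *For every $B$ and large $m$, with probability at least $1-\delta$, there is a model $Q$ of degree at most $3$, with at most $(\log m)^C$ parameters, such that*
$$\operatorname{dist}(Q,g)\le C/\sqrt m,\qquad\Lambda(Q)\le(\log\log m)^C.$$

*Proof of Theorem 2.* We replace $f$ by a periodic model and then apply the following lemma, proved in Section 4.1.

**Lemma 4 (Cubic lift).** *Let $P:\mathbb R^p\to\mathbb R^n$ be a model with period $a$ in each coordinate and Fourier coefficients $\hat P(r)$. Suppose that $0<\alpha\le1$ and*
$$M:=1+\sum_{r\in\mathbb Z^p}\|\hat P(r)\|e^{6\alpha|r|}<\infty.$$
*For every $\varepsilon\in(0,1)$ there is a model $Q$ of degree at most $3$, with at most $(2M\alpha^{-1}\log(e/\varepsilon))^C$ parameters, such that $\operatorname{dist}(Q,P)\le\varepsilon$ and $\Lambda(Q)\le CM\alpha^{-C}$. Here $C$ depends only on $p$, $a$, $T$ and the labels.*

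On the event of Lemma 1, inequality (2) confines all trajectories of $f$ to a fixed cube $[-R,R]^p$. Let $a=2R+6$, and let $S$ be the $a$-periodic function equal to $x$ on $[-a/2,a/2)$. Let $\mu$ be the probability density proportional to $e^{-\cosh x}$. For small $\beta>0$ put
$$\mu_\beta(x)=\beta^{-1}\mu(x/\beta),\qquad\sigma=S*\mu_\beta.$$
Convolution with the even density $\mu_\beta$ preserves affine functions. Hence, for $|x|\le R+1$,
$$|\sigma(x)-x|+|\sigma'(x)-1|\le C\int_{|t|\ge2}|t|\big(\mu_\beta(t)+|\mu_\beta'(t)|\big)\,dt\le\exp(-e^{1/\beta}).$$

Let $P(\theta)=f(\sigma(\theta))$, with $\sigma$ applied to each coordinate and with initial point $\theta_0$. On $[-R-1,R+1]^p$, the vector fields (1) of $P$ and $f$ differ by at most $C\exp(-e^{1/\beta})$, and that of $f$ is $C$-Lipschitz. Grönwall's inequality gives
$$\operatorname{dist}(P,f)\le C\exp(-e^{1/\beta}).$$

On the strip $|\operatorname{Im}z|\le1$ we have $|e^{-\cosh z}|\le e^{-\cos(1)\cosh(\operatorname{Re}z)}$. Shifting the contour gives $|\hat\mu(\xi)|\le Ce^{-|\xi|}$, so $|\hat\sigma(j)|\le Ce^{-2\pi\beta|j|/a}$. Since $f$ is affine in each coordinate, $\|\hat P(r)\|\le Ce^{-2\pi\beta|r|/a}$.

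Lemma 4 therefore applies with $\alpha=\pi\beta/(6a)$ and $M\le C\beta^{-p}$. Taking $1/\beta=\log\log m$ and $\varepsilon=m^{-1/2}$ completes the proof. ∎

**Corollary 1 (Universality).** *Suppose the trajectories of a model, over all schedules, lie in a bounded set. Then for every $\varepsilon>0$ it is within training distance $\varepsilon$ of a model of degree at most $3$.*

*Proof.* Cut the model off outside a large cube, extend it periodically, and approximate it in $C^1$ by a trigonometric polynomial. Then apply Grönwall's inequality and Lemma 4. ∎

The hypothesis holds for every model when $T$ is small enough. We next show that the growth of $\Lambda$ in Theorem 2 cannot be avoided.

**Theorem 3 (The cost of lowering the degree).** *Let $B\ge3$. For large $m$, with probability at least $1-\delta$, every model $Q$ of degree at most $B-1$ satisfies*
$$\operatorname{dist}(Q,g)\ge\exp\big(-\exp(\Lambda(Q)^C)\big)-C/\sqrt m.$$
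*In particular, error $O(m^{-1/2})$ requires $\Lambda(Q)\ge(\log\log m)^c$.*

*Proof of Theorem 3.* Apply Lemma 1 to the polynomial $f_1(f_1-y_1)(f_2-y_2)$, and write $\Lambda=\Lambda(Q)$. It suffices to show that $\operatorname{dist}(Q,f)\le\varepsilon$ implies $\varepsilon\ge\exp(-\exp(\Lambda^C))$. Since $\Lambda\ge2$, constants can be absorbed into powers of $\Lambda$, and we may assume $0<\varepsilon\le\min(\varepsilon_0,1)$.

Choose the sign of $(f_1,Q_1,y_1)$ so that $f_1(\theta_0)>0$. Set
$$\theta(s)=\phi^1_s\theta_0,\qquad w(s)=\psi^1_sw_0,\qquad F=f_1\circ\theta,\qquad q=Q_1\circ w.$$
By Lemma 3, $|q-F|\le C\varepsilon$ on $[0,\tau]$ or on $[-\tau,0]$, depending on the sign. We will continue this agreement analytically until $F$ grows too fast for a model of degree $B-1$.

**Step 1: growth.** We use the monotonicity of the normalized output, familiar from margin maximization [13]. Homogeneity gives $(\log\|\theta\|)'=BF/\|\theta\|^2$ and $F'=\|\nabla f_1\|^2\ge B^2F^2/\|\theta\|^2$. So $F/\|\theta\|^B$ is nondecreasing, and for $s\ge0$,
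$$\|\theta\|\le CF^{1/B},\qquad\sqrt{F'}\ge cF^{1-1/B}.$$
As $B\ge3$, $F$ reaches every level $Z>\max(1,F(0))$ at a time $s_Z\le C$. Moreover,
$$\int_0^{s_Z}\sqrt{F'}\,ds=\int_{F(0)}^Z\frac{dF}{\sqrt{F'}}\le CZ^{1/B}.$$

Call $s\in[0,s_Z]$ *good* if $w$ exists on $[0,s]$ and $|q'-F'|\le1$ on $(0,s)$. Since $\|w'\|=\sqrt{q'}$, a good $s$ satisfies $\|w(s)-w_0\|\le CZ^{1/B}$. If $s_Z$ were good, the Taylor expansion of $Q_1$ at $w_0$ would give
$$Z-C\le q(s_Z)-q(0)\le C\Lambda Z^{1-1/B}.$$
Fix $Z=(C_1\Lambda)^B$, with $C_1$ so large that this fails. Then $s_Z$ is not good.

**Step 2: holomorphic extension.** At a good $s$, both $\theta(s)$ and $w(s)-w_0$ have norm at most $C\Lambda$. Complexifying a $j$-linear form multiplies its norm by at most $2^j$, in any dimension. So $f_1$ and $Q_1$, with their first two derivatives, are bounded by $\Lambda^C$ on the complex unit balls around $\theta(s)$ and $w(s)$.

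By Picard iteration, $q-F$ extends holomorphically to $|z-s|<4\rho$ and is bounded there by $M$. We can take $\rho=\Lambda^{-C}\le\tau$ and $M=\Lambda^C$, independently of $s$, with $M$ larger than the constant in (3).

**Step 3: propagation.** The two-constants theorem [14, §4.3] gives an absolute $\lambda\in(0,1)$ with the following property. If $G$ is holomorphic on $|z|<4$, with $|G|\le1$ there and $|G|\le\varepsilon'\le1$ on $[-1,0]$ or on $[0,1]$, then $|G|\le(\varepsilon')^\lambda$ on $|z|\le2$.

Let $J=\lceil s_Z/\rho\rceil\le\Lambda^C$, and suppose that $M\rho^{-1}\varepsilon^{\lambda^J}\le1$. We claim that for $0\le j<J$, the time $j\rho$ is good and
$$|q-F|\le M\varepsilon^{\lambda^{j+1}}\qquad\text{on }|z-j\rho|\le2\rho.$$
For $j=0$, this follows from (3), Step 2 and the two-constants theorem. Given the claim for $j$, Cauchy's estimate yields $|q'-F'|\le1$ on $[j\rho,(j+1)\rho]$. So $\min((j+1)\rho,s_Z)$ is good. If $j+1<J$, the bound on this interval and the two-constants theorem give the claim for $j+1$.

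The case $j=J-1$ shows that $s_Z$ is good, a contradiction. Hence $\varepsilon>(\rho/M)^{\lambda^{-J}}\ge\exp(-\exp(\Lambda^C))$. ∎

**Remark 3.** This proof uses a single training run on a single example.

### 4.1 Proof of Lemma 4

We first take $a=2\pi/3$, so that $P(\theta)=\sum_r\hat P(r)e^{3\mathrm ir\cdot\theta}$. We build an exact lift in a Hilbert space and then truncate it.

**Step 1: an isometric immersion.** Let $\gamma=p+3$ and $h(t)=e^{-t}(1+t/\gamma)^\gamma$. This function decreases on $[0,\infty)$, and for $s,t\ge0$,
$$h(t+s)\ge e^{-s}h(t),\qquad h(t/2)^2\ge c\,(1+t)^\gamma h(t). \tag{7}$$
For $k\in\mathbb Z^p$ put $\omega_k=\kappa h(\alpha|k|)$, where $\kappa^{-2}=\sum_kh(\alpha|k|)^2k_1^2$. Then $1<2h(1)^2\le\kappa^{-2}\le C\alpha^{-p-2}$. By symmetry,
$$\sum_k\omega_k^2\,k=0,\qquad\sum_k\omega_k^2\,kk^\top=\mathrm{Id}. \tag{8}$$

Let $\mathcal H$ be the real Hilbert space of square-summable complex sequences $(w_k)_{k\ne0}$ with $w_{-k}=\overline{w_k}$. Its inner product is $\langle v,w\rangle=\sum_kv_kw_{-k}$. Define
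$$\iota(\theta)=(\omega_ke^{\mathrm ik\cdot\theta})_{k\ne0}.$$
By (8), $D\iota(\theta)$ is a linear isometry and $\|\iota(\theta)\|^2\le p$.

**Step 2: a cubic for each Fourier mode.** Put $z_k=w_k/\omega_k$ for $k\ne0$, and $z_0=1$. Fix $r\in\mathbb Z^p$ and write $\zeta_j=z_{r+j}$. Define polynomials $N_j$ of degree at most three, starting from
$$N_0=\tfrac13\zeta_0^3,\qquad N_{e_l}=0,\qquad N_{-e_l}=\zeta_{e_l}\zeta_{-e_l}\zeta_0-N_0\qquad(l\in[p]).$$
For $|j|\ge2$, choose a splitting $j=j'+j''$ with $|j'|=\lceil|j|/2\rceil$ and $|j''|=\lfloor|j|/2\rfloor$, and set
$$N_j=\zeta_j\zeta_{-j'}\zeta_{-j''}-N_{-j'}-N_{-j''}.$$

Every monomial $\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}$ that occurs has $j_1+j_2+j_3=0$, so its value at $\iota(\theta)$ is $e^{3\mathrm ir\cdot\theta}$. For $v\in\mathcal H$, put $\nu_k=v_k/\iota(\theta)_k$ and $\nu_0=0$. The derivative of the monomial at $\iota(\theta)$ in direction $v$ is
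$$e^{3\mathrm ir\cdot\theta}(\nu_{r+j_1}+\nu_{r+j_2}+\nu_{r+j_3}).$$
Induction on $|j|$ now gives
$$DN_j(\iota(\theta))[v]=e^{3\mathrm ir\cdot\theta}\Big(\nu_{r+j}-\sum_l(j\cdot e_l)\,\nu_{r+e_l}\Big). \tag{9}$$

Define
$$E_r=3N_{-r}+3\sum_k\omega_k^2\,(k\cdot r)\,N_{k-r}.$$
Step 3 shows that this series converges, with its derivatives, on bounded sets. By (8), $\sum_k\omega_k^2(k\cdot r)(k-r)=r$. So the sums over $l$ coming from (9) cancel, and
$$DE_r(\iota(\theta))[v]=3e^{3\mathrm ir\cdot\theta}\sum_k(k\cdot r)\,\omega_ke^{-\mathrm ik\cdot\theta}v_k=\big\langle v,\ D\iota(\theta)\nabla e^{3\mathrm ir\cdot\theta}\big\rangle,$$
where the last expression is extended complex-linearly.

Taking $v$ tangent to the image of $\iota$ shows that $E_r\circ\iota-e^{3\mathrm ir\cdot\theta}$ is constant. This constant is zero, because $E_r\circ\iota$ is a multiple of $e^{3\mathrm ir\cdot\theta}$ and $E_0=1$. Hence $\tilde P_i=\operatorname{Re}\sum_r\hat P_i(r)E_r$ satisfies
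$$\tilde P_i(\iota(\theta))=P_i(\theta),\qquad\nabla\tilde P_i(\iota(\theta))=D\iota(\theta)\nabla P_i(\theta). \tag{10}$$
Consequently, if $\theta(t)$ solves (1) for $P$, then $\iota(\theta(t))$ solves (1) for $\tilde P$, with the same outputs.

**Step 3: size of the coefficients.** Let $[E]$ be the sum of the absolute values of the coefficients of $E$ in the variables $w_k$. For a cubic, $\|D^jE(w)\|_{\rm op}\le6[E](1+\|w\|)^3$ for every $j\ge0$.

By induction, $N_j$ is a combination of at most $3|j|+1$ monomials $\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}$ with coefficients in $[-1,1]$. In each of them, $|j_1|\le|j|$ and $|j_2|,|j_3|\le(|j|+1)/2$. Take $j=k-r$ and $t=\alpha|k|$. By (7),
$$\omega_{r+j_1}\omega_{r+j_2}\omega_{r+j_3}\ge\kappa^3e^{-\alpha(5|r|+1)}h(t)h(t/2)^2\ge c\,\kappa^3e^{-5\alpha|r|}h(t)^2(1+t)^\gamma.$$
We have $[z_k]\le1/\omega_k$ for every $k$, including $k=0$ since $\kappa\le1$. Therefore
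$$[E_r]\le C\kappa^{-3}(1+|r|)^2e^{5\alpha|r|}\sum_k\frac{(1+|k|)^2}{(1+\alpha|k|)^{p+3}}\le C\alpha^{-C}e^{6\alpha|r|}.$$
Summing over $r$ gives $[\tilde P_i]\le CM\alpha^{-C}$.

**Step 4: truncation.** Let $\Pi$ be the orthogonal projection onto the coordinates $|k|\le K$. For every $\theta$,
$$\|\iota(\theta)-\Pi\iota(\theta)\|\le\Delta:=C\alpha^{-p/2}e^{-\alpha K/2}.$$
Let $Q$ be the restriction of $\tilde P$ to $\Pi\mathcal H$, written in an orthonormal basis, with initial point $\Pi\iota(\theta_0)$. It has at most $(2K+1)^p$ parameters, and $\Lambda(Q)\le CM\alpha^{-C}$.

On the ball of radius $\sqrt p+1$, both $\tilde P$ and its vector field (1) are $\ell$-Lipschitz, with $\ell=CM^2\alpha^{-C}\ge1$. The vector field of $Q$ is the projection of that of $\tilde P$. So the error $e(t)=w(t)-\Pi\iota(\theta(t))$ satisfies $e(0)=0$ and $\|\dot e\|\le\ell(\|e\|+\Delta)$, as long as $\|e\|\le1$.

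It follows that $\operatorname{dist}(Q,P)\le\ell e^{\ell T}\Delta$ whenever this quantity is below $1$. It is at most $\varepsilon$ for some $K\le(2M\alpha^{-1}\log(e/\varepsilon))^C$.

For a general period, let $a'=3a/(2\pi)$ and lift $P(a'\,\cdot)$. Then (10) holds for $P$ with the immersion $a'\iota(\theta/a')$ and the cubic $\tilde P(w/a')$. The estimates change only by constants. ∎

## 5 Conclusion and discussion

The least degree of a polynomial model that reproduces the training of a wide linear BNN is $\min(B,3)$. If the derivatives must stay bounded as the width grows, the degree $B$ of [3] is optimal under every reparametrization. For $B\ge4$, the two regimes are separated by derivative bounds of size $(\log\log m)^{\Theta(1)}$.

These results concern gradient flow on a fixed horizon, with fixed bottleneck widths. The exponents of $\log\log m$ in Theorems 2 and 3 are not matched. Theorem 1 switches twice between examples, and we do not know whether full-batch training alone gives the same separation.

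# Appendix

## A Proof of Lemma 1

Fix a block and drop its index. Set
$$U_\ell=m^{-(L-\ell)/2}W^{(L)}\cdots W^{(\ell+1)},\qquad V_\ell=m^{-(\ell-1)/2}W^{(\ell-1)}\cdots W^{(1)},$$
with empty products equal to the identity. Then $A=L^{-1/2}U_\ell W^{(\ell)}V_\ell$ for each $\ell$. With $J=D\Theta$, the operator $JJ^\top$ is block diagonal, and on this block it acts by
$$Z\mapsto\frac1L\sum_{\ell=1}^LU_\ell U_\ell^\top\,Z\,V_\ell^\top V_\ell.$$

**At initialization.** For $\ell<L$, conditionally on $V_\ell$, the matrix $V_{\ell+1}^\top V_{\ell+1}$ is the sample covariance of $m$ independent $\mathcal N(0,V_\ell^\top V_\ell)$ vectors of fixed dimension. By Chebyshev's inequality and induction, $V_\ell^\top V_\ell=\mathrm{Id}+O(m^{-1/2})$ in probability. The same holds for $U_\ell U_\ell^\top$.

Given $V_L$, the rows of $A$ are independent $\mathcal N(0,V_L^\top V_L/L)$ vectors. So $\theta_0$ converges in law to a nondegenerate Gaussian. The zero set of a nonzero polynomial is closed and null. Its complement therefore contains a compact set $\mathcal K$ with $\mathbb P(\theta_0\in\mathcal K)\ge1-\delta/2$ for large $m$.

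**Near initialization.** An $n_1\times n_2$ standard Gaussian matrix has spectral norm at most $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at least $1-2e^{-t^2/2}$ [15, Corollary 5.35]. So all initial weight matrices have spectral norm at most $3\sqrt m$, with probability tending to one. Moving the weights by a fixed distance then changes $U_\ell$ and $V_\ell$ by $O(m^{-1/2})$.

Thus there is an event of probability at least $1-\delta$ on which $\theta_0\in\mathcal K$ and, for each fixed $R$,
$$\|JJ^\top-\mathrm{Id}\|_{\rm op}\le C_R/\sqrt m\qquad\text{whenever }\|\mathcal W-\mathcal W_{\rm init}\|\le R.$$

**During training.** Let $Y_t$ be the vector field (1) of $f$, and let $\theta(t)$ be its trajectory. By (2), $\theta(t)$ stays in a fixed ball. Let $C_1$ bound $Y_t$ and its Lipschitz constant within distance $1$ of that ball, for all schedules. Take $R=2C_1T+1$.

The network evolves by $\dot{\mathcal W}=J^\top Y_t(\Theta)$, so $\dot\Theta=JJ^\top Y_t(\Theta)$. As long as $\|\mathcal W-\mathcal W_{\rm init}\|\le R$ and $\|\Theta-\theta(t)\|\le1$, we have $\|\dot{\mathcal W}\|\le2C_1$, and Grönwall's inequality gives $\|\Theta-\theta(t)\|\le C/\sqrt m$. For large $m$, neither constraint is reached before time $T$. Hence $\operatorname{dist}(g,f)\le C/\sqrt m$. ∎

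## B Proof of Lemma 3

Choose $\varepsilon_0>0$ and a small $T_0\le T$ such that $y_i-f_i\ge2\varepsilon_0$ for $i=1,2$ during $[0,T_0]$, for every schedule and every $\theta_0\in\mathcal K$. The corresponding residuals of $Q$ are then at least $\varepsilon_0$.

While $u=e_i$, a model moves along the gradient flow of its $i$-th output. The elapsed flow time is the integral of its $i$-th residual.

Put $\tau=\varepsilon_0T_0/3$ and let $s,\eta,t\in[0,\tau]$. By the intermediate value theorem, we can successively choose three phases with $u=e_1,e_2,e_1$, each of length at most $T_0/3$, in which the flow times of $Q$ are exactly $s,\eta,t$.

Under this schedule the residuals of $f$ and $Q$ differ by at most $\varepsilon$. So the flow times of $f$ differ from $s,\eta,t$ by at most $\varepsilon T_0$. For small $T_0$, the function $f_i(\phi^1_t\phi^2_\eta\phi^1_s\theta_0)$ is Lipschitz in the three times on the relevant range, uniformly over $\theta_0\in\mathcal K$. The final outputs of the two models differ by at most $\varepsilon$, and (3) follows. ∎
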